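# A note on Douglas-Rachford, spurious stationary points, and a majority rule for phase retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—The relaxed-reflect-reflect (RRR) algorithm, a relaxation of Douglas-Rachford, is valued in phase retrieval because all of its fixed points yield solutions. Levin and Bendory showed that in the real case it is a gradient method for a nonsmooth objective. With small steps, such a method can also come to rest where its steps merely cancel, and RRR always has points of this kind. We ask which of them can stop it. We prove that in the small-step limit, under arbitrarily weak noise, RRR obeys a majority rule: at almost every moment, it exactly enforces a set of measurements that carries more than half of the energy of every signal. The rule holds for real and complex measurements and arbitrary data, under a generic condition on the sensing matrix. In the real case we also prove a converse. It follows that noisy RRR with vanishing steps can converge only to solutions in two standard settings: one-dimensional Fourier phase retrieval on any odd grid, and Gaussian phase retrieval at any oversampling ratio above the information-theoretic limit.**

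***Index Terms*—phase retrieval, Douglas-Rachford, stochastic subgradient method, sliding modes**

## I. Introduction

In phase retrieval, one measures the magnitudes of a linear transform of a signal, typically its Fourier transform, and seeks the signal. The problem arises throughout optics and crystallography [19], [8]. Practitioners mostly solve it with relatives of the Douglas-Rachford algorithm, such as RRR [7]. The usual explanation for their advantage over alternating projections is that they cannot stagnate, because every fixed point yields a solution.

Levin and Bendory [13] observed that for real measurements, RRR is gradient descent on a piecewise quadratic function, with the relaxation parameter as the step size. This exposes a gap in the usual explanation. The gradient is discontinuous, so small steps can cancel near a point where no single step vanishes. The origin is always such a point. We therefore ask: *which of these spurious stationary points can actually stop RRR?*

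The answer depends only on which measurements the point fails to match. These must carry less than half of the energy of every signal. Otherwise, arbitrarily weak noise expels the iterates. The same restriction holds along the whole small-step trajectory, and it holds in the complex case, where RRR is not a gradient method. It bounds the speed of RRR from below by a trimmed residual, which we then analyze for Fourier and Gaussian measurements.

## II. Problem Statement and Previous Work

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, with inner product $\langle u,v\rangle=\operatorname{Re}u^*v$. Given $A\in\mathbb F^{m\times n}$ of rank $n$ and $b\in\mathbb R^m_{\ge0}$, a *solution* is a point of $\operatorname{col}(A)\cap\mathcal M$, where $\mathcal M=\{y:|y|=b\}$. We write $\mathcal C=\{y:|y|\le b\}$ for the convex hull of $\mathcal M$, and set

$$P=AA^\dagger,\qquad R=2P-I,\qquad P_{\mathcal M}(z)=b\odot\operatorname{phase}(z),$$

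with $\operatorname{phase}(0)=1$. Note that $R^2=I$ and $RP=P$. Index sets as subscripts denote subvectors and submatrices.

RRR is the map $z\mapsto z+\beta R(P_{\mathcal M}(z)-Pz)$. In the real case, off the coordinate hyperplanes, it is a gradient step on the discontinuous function [13]

$$f(z)=\|z-PP_{\mathcal M}(z)\|^2-\tfrac12\left(\|z-Pz\|^2+\|z-P_{\mathcal M}(z)\|^2\right).$$

For both fields, we study its stochastic version

$$z_{k+1}=z_k+\beta_k\big(R(y_k-x_k)+\xi_k\big),\qquad y_k=P_{\mathcal M}(z_k),\quad x_k=Pz_k.\tag{1}$$

The steps $\beta_k>0$ are deterministic. The $\xi_k$ are i.i.d., with mean zero, finite variance and support $\mathbb F^m$. Gaussian noise of any fixed positive variance is an example.

For a constant step $\beta$, let $z^\beta(\cdot)$ be the piecewise linear path with $z^\beta(k\beta)=z_k$. A *flow limit* is a limit in distribution of such paths, in the locally uniform topology, along a sequence $\beta\to0$ with bounded deterministic starting points.

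The closest earlier work is as follows.

- *Fixed points.* All fixed points of RRR yield solutions, and in the real case so does any point with a small enough gradient [13]. Local convergence is studied in [1], [4], and cycles are exhibited in [1]. Fannjiang and Zhang [9] characterize the attracting fixed points of a proximal variant. These results do not control averages of steps.
- *The flow limit.* Elser [7] introduced the limit $\beta\to0$. Krishan Lal [12] proves convergence to the flow near transversal intersections of smooth sets, and for finite sets along trajectories that avoid junctions of several discontinuities. Our question concerns such junctions, of any codimension.
- *Noise and unstable states.* Avoidance of unstable equilibria is known for smooth fields [17] and for classes of locally Lipschitz objectives [3], [5]. Neither setting includes (1). Selection by noise in discontinuous systems is analyzed for one hyperplane in [18], and explored numerically for two in [11].

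Our proofs borrow three ideas. The indefinite form $\langle v,Rv\rangle$ underlies Marchesini's saddle-point view of these algorithms [14]. The quadratic form in Lemma 1 is a classical tool for sliding modes with a symmetric gain [20]. Lemma 2 adapts the monotonicity of fictitious play in games with identical interests [16].

## III. Analysis

All proofs are collected in Section IV. We begin with the points where steps can cancel. Let

$$Y(z)=\{y\in\mathcal C:\ y_i=b_i\operatorname{phase}(z_i)\text{ whenever }z_i\ne0\}.$$

The convex hull of the limiting RRR directions at $z$ is $R(Y(z)-Pz)$. This is Filippov's regularization [10].

**Definition 1.** The *misfit set* of $y\in\mathcal C$ is $V(y)=\{i:|y_i|<b_i\}$. A point $z$ is *stationary* if $Pz\in Y(z)$. Its misfit set is then $V(Pz)$, and it is *spurious* if this set is nonempty.

If $y\in Y(z)$, then $z$ vanishes on $V(y)$. The origin is spurious whenever $b\neq0$. More generally, the projections of stationary points are the Karush-Kuhn-Tucker points for maximizing $\|x\|^2$ over $\operatorname{col}(A)\cap\mathcal C$, a nonconvex program studied in [6].

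**Definition 2.** A set $V\subseteq\{1,\dots,m\}$ is a *minority*, and $V^c$ is a *majority*, if

$$\|x_V\|<\|x_{V^c}\|\quad\text{for all nonzero }x\in\operatorname{col}(A).$$

Equivalently, $\|P_{VV}\|<1/2$, or $R_{VV}\prec0$. The matrix $A$ is *regular* if no principal submatrix of $P$ has the eigenvalue $1/2$.

Geometrically, a minority is a set whose coordinate subspace makes an angle of more than $45^\circ$ with $\operatorname{col}(A)$. Almost every $A$ is regular, since $\det R_{VV}$ is a rational function of the real coordinates of $A$ that is nonzero when $P$ is diagonal.

For $x\in\operatorname{col}(A)$, define the trimmed residual

$$\ell(x)=\min_{J\text{ a majority}}\big\|(|x|-b)_J\big\|.$$

It is continuous. It is also coercive, because $\|x_J\|\ge\|x\|/\sqrt2$ for every majority $J$.

Our main result is the majority rule:

**Theorem 1.** *Let $A$ be regular and $b$ arbitrary. Flow limits exist. Almost surely, a flow limit $z(\cdot)$ is locally Lipschitz and satisfies, for almost every $t$,*

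$$\dot z(t)=R\big(y(t)-Pz(t)\big),\qquad y(t)\in Y(z(t)),\qquad V(y(t))\text{ is a minority}.$$

*In particular, $\|\dot z(t)\|\ge\ell(Pz(t))$ for almost every $t$.*

*Proof.* See Section IV-C. □

The first two conditions form the usual differential inclusion of stochastic approximation [2], which allows a path to rest at any stationary point. The third is the new one. It also governs the iterates themselves:

**Theorem 2.** *Let $A$ be regular and $b$ arbitrary.*

*(i) Let $\bar z$ be a stationary point whose misfit set is not a minority. There are $\rho,T>0$ such that, with constant step $\beta$, the iterates leave the ball of radius $\rho$ about $\bar z$ within $\lceil T/\beta\rceil$ steps with probability tending to one as $\beta\to0$, uniformly in $z_0$.*

*(ii) Suppose $\beta_k\downarrow0$ and $\sup_k(\beta_{k+1}^{-1}-\beta_k^{-1})<\infty$. Almost surely, if $z_k$ converges, then its limit $z_\infty$ is stationary and its misfit set is a minority. In particular, $\ell(Pz_\infty)=0$.*

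*Proof.* See Section IV-D. □

In the real case, the converse holds:

**Theorem 3.** *Let $\mathbb F=\mathbb R$. Let $\bar z$ be a stationary point whose misfit set $V$ is a minority, with $\bar z_i\ne0$ for $i\notin V$. If $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, then from any $z_0$, with positive probability, $z_k$ converges and $Pz_k\to P\bar z$.*

*Proof.* See Section IV-E. □

The steps $\beta_k=(k+1)^{-a}$ with $1/2<a\le1$ satisfy both theorems, so the angle of $45^\circ$ is the exact threshold.

Spurious traps do occur. Let $A$ have rows $(1,0)$, $(0,1)$, $(\frac12,\frac12)$, and let $b=(1,1,1)$. The only solutions are $\pm(1,1,1)$. Yet $\bar z=(1,-1,0)$ satisfies Theorem 3, since $P_{33}=1/3$.

We next show that standard measurement models have no such traps. The first statement below holds for every signal:

**Theorem 4.** *Let $A$ be the DFT on an $m_1\times\dots\times m_D$ grid of complex signals supported in an $n_1\times\dots\times n_D$ box, where $n_l\le m_l$ and $m=\prod m_l$ is odd. Then $A$ is regular, and the following hold.*

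*(i) Let $b=|x^\star|$ for some $x^\star\in\operatorname{col}(A)$. If $D=1$, or if $\prod_l\big(1-(2n_l-2)/m_l\big)_+\ge1/2$, then $\ell$ vanishes only at solutions.*

*(ii) If $m\ge4n-2$, then $\min\ell>0$ for Lebesgue-almost every $b$.*

*Proof.* See Section IV-F. □

For images, (i) applies when $m_l\ge7(n_l-1)$. Part (ii) covers noisy data at the customary oversampling of about two per axis. It says that no near-solution, however good, brings the flow to rest.

For Gaussian measurements we obtain a dimension-free bound. Let $d=1$ if $\mathbb F=\mathbb R$ and $d=2$ if $\mathbb F=\mathbb C$. By a parameter count, $m/n=d$ is the information-theoretic limit.

**Theorem 5.** *For every $\delta>d$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $m\ge\delta n$, let $A$ have i.i.d. standard Gaussian entries in $\mathbb F$, and let $b=|Ah_0|$ for a fixed $h_0\ne0$. With probability at least $1-e^{-cm}$,*

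$$\ell(x)\ge c\min_{\omega\in\mathbb F,\ |\omega|=1}\|x-\omega Ah_0\|\quad\text{for all }x\in\operatorname{col}(A).$$

*Proof.* See Section IV-G. □

Combining these results with Theorems 1 and 2 gives:

**Corollary 1.** *Assume the setting of Theorem 4(i), or the event of Theorem 5. With steps as in Theorem 2(ii) and any $z_0$, almost surely, if $z_k$ converges then $Pz_k$ converges to a solution. In the Gaussian case, every flow limit almost surely has, at almost every time, speed at least $c$ times the distance from $Pz(t)$ to the solution set.*

Thus RRR has no spurious resting points even near the information-theoretic limit, where it has been seen to outperform gradient methods [8].

These results exclude stalling, but they do not exclude cycles or endless wandering, so they do not prove global convergence. We also do not quantify how small $\beta$ must be. The noise in (1) is necessary, as Section IV-A shows.

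## IV. Proofs

We write $\mathbb E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$. We set $q(v)=\frac12\langle v,Rv\rangle$, so that $q(Rv)=q(v)$. Two elementary inequalities are used throughout. First,

$$\langle z,P_{\mathcal M}(z)-a\rangle\ge0\quad\text{for all }a\in\mathcal C.\tag{2}$$

Second, if $\bar y\in\mathcal C$ has misfit set $V\neq\emptyset$ and $\mu=\min_{i\in V}(b_i-|\bar y_i|)$, then

$$\langle z_V,(P_{\mathcal M}(z)-\bar y)_V\rangle\ge\mu\|z_V\|.\tag{3}$$

### A. Without noise, RRR can stall at the origin

Let $\mathbb F=\mathbb R$, let all $b_i>0$, and suppose $\max_iP_{ii}<1/2$. Choose $y\in\mathcal M$ minimizing $\|Py\|$. Flipping the sign of $y_i$ cannot decrease $\|Py\|$, so $y_i(Py)_i\le P_{ii}b_i^2$. Put

$$z=\frac\beta2\Big(y-\frac{4-\beta}{2-\beta}Py\Big).$$

For small $\beta$ we have $y_iz_i>0$ for all $i$, and substitution shows that RRR exchanges $z$ and $-z$. Small perturbations of this cycle evolve by the nonexpansive map $I-\beta P$, so nearby orbits stay nearby. Without noise, the constant path $0$ is therefore a flow limit, and it violates the majority rule.

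### B. Three lemmas

The first lemma will show that a trajectory which slides along $\{z_V=0\}$ often comes within $O(\beta)$ of this set.

**Lemma 1.** *Let $Q$ be an invertible Hermitian matrix and let $\mu,B>0$. There is a function $\Psi$, positively homogeneous of degree one and smooth away from $0$, such that*

$$\langle\nabla\Psi(u),Qe\rangle\ge2\quad\text{whenever }u\ne0,\ \|e\|\le B,\ \langle u,e\rangle\ge\mu\|u\|.$$

*Moreover, $\Psi$ is Lipschitz, and $|\Psi(u+w)-\Psi(u)-\langle\nabla\Psi(u),w\rangle|\le C\|w\|^2/\|u\|$ for all $u\neq0$ and all $w$.*

*Proof.* Let $\hat u=u/\|u\|$ and $\rho=\frac12\langle\hat u,Q^{-1}\hat u\rangle$. Set $\Psi(u)=\|u\|\chi(\rho)$, where $\chi(\rho)=\rho(\rho^2+\nu^2)^{-1/4}$ and $\nu=\mu/(2B\|Q\|)$. Then

$$\nabla\Psi=\chi'Q^{-1}\hat u+(\chi-2\rho\chi')\hat u,$$

where

$$\chi'=\frac{\rho^2/2+\nu^2}{(\rho^2+\nu^2)^{5/4}},\qquad|\chi-2\rho\chi'|=\frac{|\rho|\nu^2}{(\rho^2+\nu^2)^{5/4}}\le\nu\chi'.$$

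Hence $\langle\nabla\Psi,Qe\rangle\ge\mu\chi'(\rho)/2$. Since $\rho$ is bounded, a constant multiple of $\Psi$ satisfies the first claim.

By homogeneity, $\nabla\Psi$ is bounded and $\|\nabla^2\Psi(u)\|\le C/\|u\|$. The last claim follows from Taylor's theorem if $\|w\|\le\|u\|/2$, and from the Lipschitz bound otherwise. □

The second lemma is deterministic. It says that a value of $q$ reached by the mean velocity over a time of order $\beta$ persists for a time independent of $\beta$.

**Lemma 2.** *Let $z^\circ\in\mathbb F^m$, $x^\circ=Pz^\circ$, $a_0\in\mathcal C$ and $K\ge1$. Let $z_0,\dots,z_N$ follow (1) with steps $\beta_j\le\beta$. Put $s_0=K\beta$ and $s_{j+1}=s_j+\beta_j$. Suppose that $s_N\le1$ and*

$$\|z_0-z^\circ-s_0R(a_0-x^\circ)\|\le\beta,\tag{4}$$

$$\Big\|\sum_{i<j}\beta_i\xi_i\Big\|\le\beta^{1/4}s_j^{3/4}\quad\text{for all }j\le N.\tag{5}$$

*Then, with $C$ depending only on upper bounds for $\|b\|$ and $\|x^\circ\|$,*

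$$q\Big(\frac{z_N-z^\circ}{s_N}\Big)\ge q(a_0-x^\circ)-\frac{\langle z^\circ,P_{\mathcal M}(z^\circ)-a_0\rangle}{s_0}-C\big(K^{-1/4}+s_N\big).$$

*Proof.* Let $\lambda_j=\beta_j/s_{j+1}$, and form the running averages $a_{j+1}=a_j+\lambda_j(y_j-a_j)\in\mathcal C$. Define $p_j$ by

$$z_j=z^\circ+s_jR(a_j-x^\circ)+p_j.\tag{6}$$

By (1), $p_j=p_0+\sum_{i<j}\beta_i\big(\xi_i-P(z_i-z^\circ)\big)$. Also $\|z_i-z^\circ\|\le Cs_i+\|p_i\|$. Hence (4) and (5) give

$$\|p_j\|\le2\beta^{1/4}s_j^{3/4}+Cs_j^2+\sum_{i<j}\beta_i\|p_i\|.$$

Grönwall's inequality yields

$$\|p_j\|/s_j\le C\big((\beta/s_j)^{1/4}+s_j\big).\tag{7}$$

Let $\Gamma(a)=\langle z^\circ,P_{\mathcal M}(z^\circ)-a\rangle$, which is nonnegative on $\mathcal C$ by (2). Put

$$\Phi_j=q(a_j-x^\circ)-\Gamma(a_j)/s_j.$$

Expanding $q$, and using $\Gamma(a_{j+1})/s_{j+1}\le\Gamma(a_{j+1})/s_j$, we obtain

$$\begin{aligned}\Phi_{j+1}-\Phi_j&\ge\lambda_j\big\langle R(a_j-x^\circ)+z^\circ/s_j,\ y_j-a_j\big\rangle-C\lambda_j^2\\&=\frac{\lambda_j}{s_j}\langle z_j-p_j,\ y_j-a_j\rangle-C\lambda_j^2\\&\ge-C\lambda_j\big((\beta/s_j)^{1/4}+s_j\big).\end{aligned}$$

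The last line uses (2), (7) and $\lambda_j\le\beta/s_j\le1$. Since $s_{j+1}\le2s_j$,

$$\sum_j\lambda_j(\beta/s_j)^{1/4}\le(2\beta)^{1/4}\int_{s_0}^\infty s^{-5/4}\,ds\le5K^{-1/4}.$$

Also $\sum_{j<N}\lambda_js_j\le s_N$. Therefore $q(a_N-x^\circ)\ge\Phi_N\ge\Phi_0-C(K^{-1/4}+s_N)$. The claim follows from (6) and (7) with $j=N$. □

The third lemma excludes sliding along the wrong sets. For a pair $(\bar x,\bar y)\in\operatorname{col}(A)\times\mathcal C$, write $V=V(\bar y)$ and $\bar v=R(\bar y-\bar x)$. Call the pair *unstable* if $\bar v_V=0$ and $V$ is not a minority.

**Lemma 3.** *Let $A$ be regular and $(\bar x,\bar y)$ unstable. There is $\epsilon\in(0,1/4)$ such that the following holds for every fixed $T\in(0,\epsilon]$. Run (1) with steps in $[\beta/2,\beta]$. Let $t_k=\sum_{i<k}\beta_i$, and let $N$ be the first index with $t_N\ge T$. Let $\mathcal E$ be the event that*

$$\|x_0-\bar x\|\le\epsilon,\qquad\|(z_0)_V\|\le\epsilon T,\qquad\max_{k\le N}\|z_k-z_0-t_k\bar v\|\le\epsilon T.$$

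*Then $\mathbb P(\mathcal E)\to0$ as $\beta\to0$, uniformly in $z_0$ and in the steps.*

*Proof.* The constants $c,C,r$ below may depend on $A,b,\bar x,\bar y$ and the law of the noise, but not on $\epsilon,T,K$ or $\beta$. The symbol $o(1)$ denotes terms that tend to zero in probability as $\beta\to0$, uniformly in $z_0$ and in the steps.

We may assume that $z_0$ satisfies the first two conditions and that $\beta\le T/2$. Let $\tau$ be the first $k$ with $\|z_k-z_0-t_k\bar v\|>\epsilon T$, and let $N'$ be the first index with $t_{N'}\ge T/2$. Put $u_k=(z_k)_V$ and $e_k=y_k-\bar y$. Let $e_k'$ be $e_k$ with its entries in $V$ set to zero. Then

$$z_{k+1}-z_k=\beta_k\big(\bar v+Re_k-(x_k-\bar x)+\xi_k\big).\tag{8}$$

For $k\le N$ with $k<\tau$, we have $\|x_k-\bar x\|\le C\epsilon$ and $\|u_k\|\le2\epsilon T$.

*Step 1: the entries of $y_k$ outside $V$ are usually close to those of $\bar y$.* Summing (8) shows that $\|\sum_{k<N'}\beta_ke_k\|\le C\epsilon T+o(1)$ on $\mathcal E$. Outside $V$, the entries of $y_k$ and $\bar y$ have equal moduli, so $\|e_k'\|^2=-2\langle\bar y,e_k'\rangle$. Hence, on $\mathcal E$,

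$$\sum_{k<N'}\beta_k\|e_k'\|^2\le C\epsilon T+o(1).\tag{9}$$

*Step 2: $u_k$ is often of order $\beta$.* By regularity, $Q=R_{VV}$ is invertible. For $k<\min(\tau,N')$, (8) gives

$$u_{k+1}=u_k+\beta_k\big(Q(e_k)_V+\eta_k+(\xi_k)_V\big),\qquad\|\eta_k\|\le\|e_k'\|+C\epsilon,$$

where $\eta_k$ is determined by $z_k$. In particular, $\mathbb E_k\|u_{k+1}-u_k\|^2\le C\beta_k^2$.

Take $\Psi$ from Lemma 1, with $\mu$ as in (3) and $B=2\|b\|$. We use its Taylor estimate when $\|u_k\|>r\beta$, and its Lipschitz bound otherwise. For a large enough constant $r$, this gives

$$\mathbb E_k\big[\Psi(u_{k+1})-\Psi(u_k)\big]\ge\beta_k\big(1-C\|\eta_k\|-C\,\mathbf 1\{\|u_k\|\le r\beta\}\big).$$

The martingale part of $\Psi(u_k)$, stopped at $\min(\tau,N')$, has variance at most $C\beta T$. On $\mathcal E$ we have $|\Psi(u_{N'})-\Psi(u_0)|\le C\epsilon T$. We sum over $k<N'$ and bound the terms $\|\eta_k\|$ by (9) and Cauchy-Schwarz. On $\mathcal E$, the result is

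$$\sum_{k<N'}\beta_k\mathbf 1\{\|u_k\|\le r\beta\}\ge(c-C\sqrt\epsilon)T-o(1).$$

Call $k<\min(\tau,N')$ *ready* if $\|u_k\|\le r\beta$ and $\|e_k'\|\le\epsilon^{1/4}$. By (9), on $\mathcal E$ the steps $\beta_k$ at indices violating the second condition sum to at most $C\sqrt\epsilon\,T+o(1)$. So for small $\epsilon$, the probability that $\mathcal E$ occurs with fewer than $cT/(2\beta)$ ready indices tends to zero.

*Step 3: some ready index receives a suitable kick.* Since $Q$ is invertible and not negative definite, there is a vector $w$ supported on $V$ with $\|w\|\le\mu$ and $q(w)>0$. The point

$$a^{(k)}=\bar y+w+e_k'$$

lies in $\mathcal C$ and agrees with $y_k$ outside $V$. Fix $K\ge1$, and call a ready index $k$ *lucky* if

$$\|z_{k+1}-z_k-K\beta R(a^{(k)}-x_k)\|\le\beta.$$

This asks that $\xi_k$ lie in a ball of radius at least one, whose center is determined by $z_k$ and has norm at most $CK$. By full support and compactness, it has conditional probability at least some $\pi_K>0$. The probability of having at least $M$ ready indices, none of them lucky, is therefore at most $(1-\pi_K)^M$. By Step 2, the probability that $\mathcal E$ occurs without a lucky index tends to zero.

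*Step 4: the kick contradicts $\mathcal E$.* Let $\kappa$ be the first lucky index, and assume $K\beta\le\epsilon T$. We apply Lemma 2 to $z_{\kappa+1},\dots,z_N$, with $z^\circ=z_\kappa$ and $a_0=a^{(\kappa)}$. The final time in that lemma is

$$s=K\beta+t_N-t_{\kappa+1}\in[T/2,3T],$$

and (4) holds because $\kappa$ is lucky.

Since $\kappa+1$ is a stopping time, the later noise is independent of the past. We apply Doob's inequality on each range $2^ls_0\le s_j<2^{l+1}s_0$. It shows that (5) fails with conditional probability at most

$$\sum_{l\ge0}\frac{C\beta\,2^{l+1}s_0}{\beta^{1/2}(2^ls_0)^{3/2}}\le CK^{-1/2}.$$

Suppose that (5) and $\mathcal E$ both hold. Since $a_0=y_\kappa$ outside $V$, we have $\langle z_\kappa,y_\kappa-a_0\rangle\le2\|b\|r\beta$. Since $\bar v_V=0$, we have $\langle w,\bar v\rangle=0$, and so

$$q(a_0-x_\kappa)\ge q(\bar y-\bar x+w)-C\epsilon^{1/4}=q(\bar v)+q(w)-C\epsilon^{1/4}.$$

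Lemma 2 now gives

$$q\Big(\frac{z_N-z_\kappa}{s}\Big)\ge q(\bar v)+q(w)-C\epsilon^{1/4}-CK^{-1/4}.$$

On $\mathcal E$, however, $\|z_N-z_\kappa-s\bar v\|\le2\epsilon T+K\beta\|\bar v\|$. The left side is therefore at most $q(\bar v)+C\epsilon$.

Fix $\epsilon$ small enough, independently of $K$. The two bounds then contradict each other for all large $K$. Hence $\limsup_{\beta\to0}\sup\mathbb P(\mathcal E)\le CK^{-1/2}$, where the supremum is over $z_0$ and the steps. Letting $K\to\infty$ completes the proof. □

We will apply Lemma 3 to countably many pairs. Use Lindelöf's theorem separately for each possible misfit set. This gives a countable family $\mathcal U$ of unstable pairs with the following property. For every unstable pair $(x,y)$, there is $(\bar x,\bar y)\in\mathcal U$ such that

$$V(\bar y)=V(y),\qquad\|x-\bar x\|+\|y-\bar y\|<\epsilon/8,\tag{10}$$

where $\epsilon$ is the constant of Lemma 3 for $(\bar x,\bar y)$.

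### C. Proof of Theorem 1

The noise sums $S_k=\beta\sum_{i<k}\xi_i$ tend to zero in probability, uniformly for $k\beta$ in a bounded interval. The increments of $z_k-S_k$ have norm at most $\beta(\|b\|+\|z_k\|)$. By Grönwall's inequality, with probability tending to one, the interpolation of $z_k-S_k$ is bounded and Lipschitz on that interval with deterministic constants. Hence the paths are tight, and every flow limit is locally Lipschitz.

By Skorokhod's representation, we may assume that the paths and the noise sums converge almost surely. Summing (1) shows that the bounded step functions $y_{\lfloor t/\beta\rfloor}$ converge weakly to $y=R\dot z+Pz$. Thus $y(t)\in\mathcal C$ almost everywhere. Where $z_i(t)\ne0$, the $i$th entries converge pointwise to $b_i\operatorname{phase}(z_i(t))$. So $y(t)\in Y(z(t))$ almost everywhere.

Fix $(\bar x,\bar y)\in\mathcal U$, and rational numbers $t'\ge0$ and $T\in(0,\epsilon]$. Consider the open set of paths satisfying

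$$\|Pz(t')-\bar x\|<\frac\epsilon2,\quad\|z_V(t')\|<\frac{\epsilon T}2,\quad\max_{0\le s\le2T}\|z(t'+s)-z(t')-s\bar v\|<\frac{\epsilon T}2.\tag{11}$$

If $z^\beta$ lies in this set, then the run starting at index $\lceil t'/\beta\rceil$ satisfies $\mathcal E$, except on an event of vanishing probability. By Lemma 3 and the portmanteau theorem, the flow limit satisfies (11) with probability zero. Almost surely, then, it satisfies none of these countably many conditions.

For almost every $t$, the path is differentiable at $t$, we have $y(t)\in Y(z(t))$, and $\dot z_i(t)=0$ for every $i$ with $z_i(t)=0$. At such a time, $z(t)$ and $\dot z(t)$ both vanish on $V(y(t))$.

If this set were not a minority, the pair $(Pz(t),y(t))$ would be unstable. The pair given by (10) would satisfy $\|\dot z(t)-\bar v\|<\epsilon/8$. By differentiability, (11) would hold with $t'=t$ and a small rational $T$. By continuity, it would also hold for a nearby rational $t'$, a contradiction.

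Finally, $|y(t)|=b$ on the majority $V(y(t))^c$. Hence $\|\dot z\|=\|y-Pz\|\ge\ell(Pz)$. □

### D. Proof of Theorem 2

For (i), the pair $(P\bar z,P\bar z)$ is unstable, with $\bar v=0$ and $\bar z_V=0$. Apply Lemma 3 with $T=\epsilon$. A run that stays within $\rho=\epsilon^2/2$ of $\bar z$ satisfies $\mathcal E$.

For (ii), let $L>0$ bound $\beta_{k+1}^{-1}-\beta_k^{-1}$. Then $\beta_{k+j}\in[\beta_k/2,\beta_k]$ for $0\le j\le1/(L\beta_k)$, and these steps sum to at least $1/(2L)$. So Lemma 3 applies, with $\beta=\beta_k$, to the window of duration $T\le1/(2L)$ starting at index $k$.

First take $T=1/(2L)$. The noise sum over the window has variance $O(\beta_k)$, so it tends to zero almost surely along a deterministic subsequence. Suppose $z_k\to z_\infty$. Summing (1) over these windows shows that the weighted averages of the $y_j$ tend to $Pz_\infty$. Any such limit lies in $Y(z_\infty)$, so $z_\infty$ is stationary.

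If its misfit set is not a minority, then $(Pz_\infty,Pz_\infty)$ is unstable. The pair given by (10) has $\|\bar v\|<\epsilon/8$. For that pair and $T=\min(\epsilon,1/(2L))$, the event $\mathcal E$ holds on all sufficiently late windows. By Lemma 3 and Fatou's lemma, this has probability zero for each of the countably many pairs in $\mathcal U$. □

### E. Proof of Theorem 3

Let $\bar y=P\bar z$ and $M=-R_{VV}\succ0$. Let $E:\mathbb R^V\to\mathbb R^m$ denote padding by zeros. Define

$$u=z_V,\qquad r=Pz-\bar y,\qquad\tilde r=r+PEM^{-1}u,\qquad\Lambda=\tfrac12\|\tilde r\|^2+\tfrac12\langle u,M^{-1}u\rangle.$$

If $V$ is empty, the terms involving $V$ are omitted.

In a small ball $\mathcal B$ about $\bar z$, the vector $e=P_{\mathcal M}(z)-\bar y$ is supported on $V$. The mean direction of (1) is $Re-r$. It moves $u$ in the direction $-Me_V-r_V$, and it moves $\tilde r$ in the direction $-r-PEM^{-1}r_V$. Note that $\langle r,PEM^{-1}r_V\rangle=\langle r_V,M^{-1}r_V\rangle\ge0$. By (3), the derivative of $\Lambda$ along the mean direction is therefore at most

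$$-\|r\|^2-\mu\|u\|+C\|u\|\|r\|\le-c\Lambda,$$

after shrinking $\mathcal B$. So, while $z_k\in\mathcal B$,

$$\mathbb E_k\Lambda_{k+1}\le(1-c\beta_k)\Lambda_k+C\beta_k^2.\tag{12}$$

Let $\Pi$ be the orthogonal projector onto $\{w:Pw=0,\ w_V=0\}$. In $\mathcal B$ we have $\Pi(Re-r)=0$, so $\Pi z_k$ changes only by $\beta_k\Pi\xi_k$. The function $G=\Lambda+\|\Pi(z-\bar z)\|^2$ is a positive definite quadratic form in $z-\bar z$. By (12), $G_k+C\sum_{i\ge k}\beta_i^2$ is a nonnegative supermartingale until the iterates leave $\mathcal B$.

Suppose $k_0$ is large and $z_{k_0}$ is close enough to $\bar z$. The maximal inequality then shows that the iterates remain in $\mathcal B$ forever with probability at least $1/2$. By full support of the noise, $z_{k_0}$ is this close with positive probability.

On the event that the iterates remain in $\mathcal B$, (12) and supermartingale convergence show that $\Lambda_k$ converges and $\sum\beta_k\Lambda_k<\infty$. Hence $\Lambda_k\to0$, so $u_k\to0$ and $r_k\to0$. The sequence $\Pi z_k$ converges because $\sum\beta_k\xi_k$ does. Since $(u,r,\Pi z)$ determines $z$ affinely, $z_k$ converges. □

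### F. Proof of Theorem 4

The entries of $mP$ are sums of roots of unity, so the eigenvalues of $mP_{VV}$ are algebraic integers. For odd $m$, the number $m/2$ is not an algebraic integer. Hence $A$ is regular.

A column of $A$ has entries of constant modulus, so every minority has fewer than $m/2$ elements.

For (i), suppose $\ell(x)=0$. The real vector $\Delta=|x^\star|^2-|x|^2$ is then supported on a minority $V$. It consists of samples of a trigonometric polynomial of degree at most $n_l-1$ in the $l$th variable.

If $D=1$, then $P$ projects onto the frequencies $\Omega=\{0,\dots,n-1\}\subseteq\mathbb Z_m$. The Fourier coefficients of $\Delta$ are supported on $\Omega\cup(-\Omega)$. Their moduli are symmetric because $\Delta$ is real. Thus

$$\langle\Delta_V,P_{VV}\Delta_V\rangle=\|P\Delta\|^2\ge\tfrac12\|\Delta\|^2.$$

Since $\|P_{VV}\|<1/2$, this forces $\Delta=0$.

For general $D$, multiplying by a monomial turns $\Delta$ into a polynomial of degree at most $2n_l-2$ in the $l$th variable. Suppose it is nonzero. Counting roots one variable at a time shows that it is nonzero on at least $\prod_l(m_l-2n_l+2)\ge m/2$ grid points. This contradicts $|V|<m/2$.

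For (ii), every majority $J$ has more than $m/2\ge2n-1$ elements. The semialgebraic set $\{|x_J|:x\in\operatorname{col}(A)\}$ has dimension at most $2n-1$, by invariance under a global phase. It is therefore a null set in $\mathbb R^J$. So for almost every $b$, the continuous and coercive function $\ell$ has no zero. □

### G. Proof of Theorem 5

Put $p=n/m$ and $\gamma=(1-d/\delta)^2/16$.

*Step 1: every majority has more than $dn+\gamma m$ elements.* Subsets of minorities are minorities. It therefore suffices to exclude minorities $V$ with $|V|=m-j$, where $j=\lfloor dn+\gamma m\rfloor$. Such a set has $|V|\ge\gamma m$. If it is a minority, then

$$F:=\operatorname{tr}\big((P_{VV})^2\big)-\tfrac12\operatorname{tr}P_{VV}\le0.$$

By symmetry and $P^2=P$,

$$\mathbb EP_{11}^2+(m-1)\mathbb E|P_{12}|^2=\mathbb EP_{11}=p.$$

Together with $\mathbb EP_{11}^2\ge p^2$, this gives

$$\mathbb EF=|V|\Big(\frac p2-\frac j{m-1}\big(p-\mathbb EP_{11}^2\big)\Big)\ge|V|\,p\Big(\frac12-\frac{j(1-p)}{m-1}\Big).$$

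The quantity $\frac12-dp(1-p)$ is at least $1/4$ for $d=1$, and it equals $\frac12(1-2p)^2$ for $d=2$. In both cases it is at least $4\gamma$. Hence $\mathbb EF\ge2\gamma^2n$ for large $n$.

Write $P=UP_0U^*$, where $P_0$ is fixed and $U$ is Haar distributed on $SO(m)$ or $U(m)$. Since $P$ has rank $n$, the function $U\mapsto F$ is $6\sqrt n$-Lipschitz in the Frobenius norm. An $L$-Lipschitz function on these groups falls $t$ below its mean with probability at most $\exp(-(m-2)t^2/(24L^2))$ [15, Thm. 5.17]. Thus $\mathbb P(F\le0)\le e^{-c\gamma^4mn}$. For $n\ge n_0$, a union bound over at most $2^m$ sets proves the claim with probability at least $1-e^{-m}$.

*Step 2: any set of that size controls the error.* Normalize $\|h_0\|=1$, and let $x=Ah$. After multiplying $h$ by a phase, we may assume $h_0^*h\ge0$. We may also assume $h\ne h_0$. Put

$$u=\frac{h-h_0}{\|h-h_0\|},\qquad v=\frac{h+h_0}{\|h+h_0\|}.$$

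Then $u^*v$ is real, and $\|h+h_0\|\ge\max(1,\|h-h_0\|)$. Moreover, $v=\alpha h_0+\alpha'u$ with $\alpha,\alpha'\in[0,2]$. So the set of all such pairs $(u,v)$ contains an $\eta$-net of size at most $(C/\eta)^{dn+2}$.

For scalars $H,K$, let $\psi(H,K)=|\operatorname{Re}\bar HK|/(|H|+|K|)$, with $\psi(0,0)=0$. This function is Lipschitz. Write $\psi_i=\psi((Au)_i,(Av)_i)$. We have

$$|x_i|^2-b_i^2=\|h-h_0\|\,\|h+h_0\|\operatorname{Re}\big(\overline{(Au)_i}(Av)_i\big),$$

$$|x_i|+b_i\le\|h+h_0\|\big(|(Au)_i|+|(Av)_i|\big).$$

Therefore

$$\big||x_i|-b_i\big|\ge\|h-h_0\|\,\psi_i.\tag{13}$$

For fixed $(u,v)$, the $\psi_i$ are independent, and we claim that $\mathbb P(\psi_i\le t)\le Ct$. Indeed, with $H=(Au)_i$ and $K=(Av)_i$,

$$\psi_i\ge\tfrac12\min\Big(\frac{|\operatorname{Re}\bar HK|}{|H|},\frac{|\operatorname{Re}\bar HK|}{|K|}\Big).$$

Each ratio is distributed as $\big|\rho|H|+\sqrt{1-\rho^2}\operatorname{Re}G\big|$, where $\rho=u^*v$ and $G$ is an independent standard Gaussian. Both $|H|$ and $\operatorname{Re}G$ have bounded densities, and one of the two coefficients has modulus at least $1/\sqrt2$. This proves the claim.

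With probability at least $1-e^{-m}$, we have $\|A\|\le C\sqrt m$. On this event, the values $\psi_i'$ at the net point nearest to $(u,v)$ satisfy $\sum_i|\psi_i-\psi_i'|^2\le Cm\eta^2$. Choose $L=L(\gamma)\ge1$ so that at most $\gamma m/4$ indices can have $|\psi_i-\psi_i'|>L\eta$.

The probability that some net point has at least $dn+\gamma m/2$ indices with $\psi_i'\le2L\eta$ is at most

$$(C/\eta)^{dn+2}\,2^m\,(2CL\eta)^{dn+\gamma m/2}\le(C'L)^m\,\eta^{\gamma m/2-2}.$$

This is at most $e^{-m}$ if $\gamma m\ge8$ and $\eta=\eta(\gamma)$ is small enough.

Outside these exceptional events, every majority contains at least $\gamma m/4$ indices with $\psi_i\ge L\eta$, simultaneously for all $h$. By (13),

$$\ell(x)\ge\tfrac12L\eta\sqrt{\gamma m}\,\|h-h_0\|\ge c\,\|x-Ah_0\|.\qquad\square$$
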